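# Sharp Limits on the Erasure of Priorities by Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flanigan and Si proved that a *perfectly inseparable* priority leaves no trace in forced comparisons about a single input, however the respondent aggregates over the remaining inputs. They left open what richer queries can achieve. We study comparisons that specify a decision rule on up to $k$ of its $n$ inputs. We first characterize the priorities that are erased under every aggregator. We then prove a sharp threshold. With $q$ outputs per input, $q$ a prime power, such a priority can cause constant regret when $k/n$ is below $1-1/q$, although each input affects it by at most $1/n$. Above the threshold, its entire range is $O(1/n)$. Finally, we determine the optimal normalized regret for arbitrary priority models, allowing unequal output sets and input probabilities. For uniform binary tasks with $k/n\to\rho$, it is $\frac12\big(1-\sqrt{\rho(2-\rho)}\big)$. Forced comparisons attain this value when the respondent averages. No other aggregator, report of indecision, or advance knowledge of the priorities improves it.

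## 1 Introduction

Automated rules that allocate kidneys, food or medical attention are often fitted to a person's answers about individual cases. The person sees an input and two outputs, and picks one. Yet a concern such as fairness is about the rule as a whole, and an answer about one case may not express it.

Flanigan and Si [2026] make this precise. In their model, a person holds several weighted *priorities* over rules. To answer a query, each priority aggregates its evidence over everything the rule might do elsewhere. Their main impossibility result, Theorem 3.3, concerns *perfectly inseparable* priorities, whose evidence at each query is $+\delta$ for half of the background rules and $-\delta$ for the rest. Deleting such a priority changes forced responses only by rescaling the noise.

This theorem requires two-valued evidence, and it covers only forced comparisons about one input. One might therefore hope to escape it by asking about many cases at once, or by letting people report indecision. We determine how far these remedies go. Throughout, a query may specify the rule on any $k$ of the $n$ inputs.

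**Contribution I: A characterization (Section 3.1).** A priority is erased under every rule aggregator if and only if its evidence at each query is distributed symmetrically about zero. We call such priorities *$k$-balanced*. The theorem of Flanigan and Si is the "if" direction for $k=1$ and two-valued evidence.

**Contribution II: A sharp threshold (Section 3.2).** Suppose each input has $q$ outputs, with $q$ a prime power, and affects the priority by at most $1/n$. When $k/n$ tends to a limit below $1-1/q$, balanced priorities force constant regret on every learner. For $k=o(n)$, no learner asymptotically beats a uniformly random rule in the worst case. When the limit exceeds $1-1/q$, every balanced priority has range $O(1/n)$. In binary tasks, then, consequential erasure extends from queries about one input to queries about half of all inputs, and stops there.

**Contribution III: The optimal regret (Section 4).** For arbitrary priority models we give matching upper and lower bounds on normalized regret, for every $k$. The lower bound holds for every aggregator, with indecision reports, and for learners that know the priorities and lack only their weights. The upper bound uses forced comparisons under averaging. In uniform binary tasks, regret $0.1$ requires queries covering asymptotically $40\%$ of the inputs, and regret $0.02$ requires $72\%$.

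### 1.1 Related Work

**Inseparability (Contribution I).** The model is that of Flanigan and Si [2026], and our sufficiency proof is their symmetry argument. We know of no later strengthening of their theorem. Inseparable preferences are a classical difficulty in multi-issue voting [Lang and Xia 2016]. Balcan et al. [2016] learn set functions from comparisons between complete sets, which corresponds to $k=n$.

**Codes and orthogonal arrays (Contribution II).** Our construction uses the greedy codes of Varshamov [1957]. Our converse uses the eigenvalue argument behind the bound of Friedman [1992] and Bierbrauer [1995] for orthogonal arrays. The new step is to apply it to thresholded projection gaps, which controls the whole range of a real-valued priority.

**Low-degree polynomials (Contribution III).** The curved branch of our function $R_q$ is the covering-radius bound of Tietäväinen [1991], and the use of squared low-degree polynomials comes from that literature. Straight-line improvements by shortening are also familiar there [Laihonen and Litsyn 1998]. Ivanisvili et al. [2024] use squared kernels for a different problem, uniform approximation on the binary cube, with bounds that do not match.

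Our lower bound uses constrained equilibrium measures [Rakhmanov 1996; Dragnev and Saff 2000], written as mixtures of arcsine laws as in Kuijlaars and Van Assche [1999] and Ledoux [2005]. We construct the measure we need explicitly and verify its properties.

## 2 Model

A decision task has a set $\mathcal X$ of $n$ inputs. Input $x$ has an output set $\mathcal Y(x)$ of size $q_x\ge2$, and the rule space is $\mathcal F=\prod_x\mathcal Y(x)$. Given a distribution $\mathcal D$ on $\mathcal X$ with full support, let
$$\operatorname{dist}(F,F')=\Pr_{x\sim\mathcal D}[F(x)\ne F'(x)].$$
The task is *uniform* if $\mathcal D$ is uniform and every $q_x$ equals the same $q$. Expectations and inner products on $\mathcal F$ use the uniform distribution.

### 2.1 Priority Model

A *priority* is a function $u:\mathcal F\to\mathbb R$ whose range, $\max u-\min u$, is at most 1. A *priority model* $M$ consists of priorities $u_j$ and nonnegative weights $\omega_j$ summing to 1. Its aggregate utility is $U_M=\sum_j\omega_ju_j$. The *regret* of a rule $F$ is $\max U_M-U_M(F)$.

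**Definition 2.1 (Stakes).** The *stakes* of $U:\mathcal F\to\mathbb R$ are
$$L(U)=\max_{F\ne F'}\frac{|U(F)-U(F')|}{\operatorname{dist}(F,F')}.$$

Thus changing one percent of the decisions changes $U$ by at most $L(U)/100$. Egalitarianism with bounded benefits, and proportionality among a fixed number of groups, have stakes bounded independently of $n$. *Normalized regret* is regret divided by $L(U_M)$.

### 2.2 Queries and Responses

**Definition 2.2 ($k$-Local Comparison).** A $k$-local query is a triple $Q=(\mathbf y,\mathbf y';S)$, where $S\subseteq\mathcal X$, $1\le|S|\le k$, and $\mathbf y,\mathbf y'$ assign outputs to $S$. The two assignments may agree on part of $S$, which then serves as context.

Let $F_{S\to\mathbf y}$ be $F$ with its outputs on $S$ replaced by $\mathbf y$. The *projection gaps* of $u$ form the multiset
$$\Delta_u(Q)=\big\{u(F_{S\to\mathbf y})-u(F_{S\to\mathbf y'}):F\in\mathcal F\big\}.$$
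A *rule aggregator* $\phi$ maps such multisets to real numbers, and maps a constant multiset to its value. Examples are the average and the order statistics. The directional evidence scores and their difference are
$$s_M^\pm(Q)=\sum_j\omega_j\big[\phi(\pm\Delta_{u_j}(Q))\big]_+,\qquad \kappa_M=s_M^+-s_M^-.$$
For $k=1$ these are the definitions of Flanigan and Si.

In a *forced* comparison, $\mathbf y$ is chosen with probability $h(\beta\kappa_M(Q))$. Here $h$ is a known, strictly increasing link function and $\beta>0$ is unknown. Flanigan and Si also allow reports of conflict and indifference, governed by two thresholds. In each of their baseline response models, the response distribution depends on $M$ only through $s_M^+(Q)$ and $s_M^-(Q)$.

**Definition 2.3 (Indistinguishability).** Fix $k$ and $\phi$. Models $M,M'$ are *scale-free indistinguishable* if, for some $\lambda>0$, we have $\kappa_M=\lambda\kappa_{M'}$ on all $k$-local queries. They are *exactly indistinguishable* if $s_M^\pm=s_{M'}^\pm$ on all $k$-local queries.

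The first notion says that forced responses agree after rescaling $\beta$. The second implies that responses agree for every link function, every $\beta$ and all indecision thresholds.

A *learner* receives the response distribution at every $k$-local query and outputs a distribution over rules. This is the infinite-data limit used by Flanigan and Si. Lower bounds for these learners also apply to adaptive learners with finite data.

### 2.3 Key Preliminary: What Averaging Reveals

Let $V_k$ be the span of the functions on $\mathcal F$ that depend on at most $k$ inputs. Then $u\in V_k^\perp$ exactly when $\mathbb E[u\mid F_S=\mathbf y]=0$ for all $|S|\le k$ and all $\mathbf y$.

Fix a reference output $y_x^0$ at each input. A *contrast* of order $|T|$ is a function
$$\prod_{x\in T}\big(\mathbf 1\{F(x)=y_x\}-\mathbf 1\{F(x)=y_x^0\}\big),\qquad T\subseteq\mathcal X,\quad y_x\ne y_x^0.$$

**Lemma 2.1.**

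1. The contrasts of order greater than $k$ form a basis of $V_k^\perp$.
2. Under averaging, $\kappa_M(Q)=\mathbb E[U_M\mid F_S=\mathbf y]-\mathbb E[U_M\mid F_S=\mathbf y']$. Moreover, a model whose only priority lies in $V_k^\perp$ has $s^+=s^-=0$.

*Proof.* The contrasts form a tensor-product basis of all functions on $\mathcal F$. Those with $T\subseteq S$ span the functions of $F_S$, so those of order at most $k$ span $V_k$. A contrast of larger order has an independent mean-zero factor outside any $S$ with $|S|\le k$, so it lies in $V_k^\perp$. Counting dimensions gives (1).

For (2), the average of $\Delta_u(Q)$ is the difference of the two conditional means of $u$, and $[t]_+-[-t]_+=t$. ∎

## 3 Generalization #1: Balanced Priorities

### 3.1 Which priorities are always erased?

A priority $u$ is *erased* under $\phi$ if, whenever it has weight less than 1 in a model, deleting it and renormalizing the weights gives a scale-free indistinguishable model.

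**Definition 3.1 (Balance).** A priority $u$ is *$k$-balanced* if $\Delta_u(Q)=-\Delta_u(Q)$ as multisets, for every $k$-local query $Q$.

**Theorem 3.1 (Characterization of Erasure).** For any task and any $k$, the following are equivalent.

1. The priority $u$ is $k$-balanced.
2. It is erased under every rule aggregator.
3. It is erased under every order statistic.

*Proof.* If (1) holds, $u$ contributes equally to $s^+$ and $s^-$. If its weight is $\omega$ and deleting it gives $M'$, then $\kappa_M=(1-\omega)\kappa_{M'}$. This proves (2), which implies (3).

Assume (3), and combine $u$ with a constant priority, using equal weights. Deleting $u$ leaves $\kappa=0$, so $\kappa=0$ before deletion too. Hence, for every $i$, the $i$th smallest entries of $\Delta_u(Q)$ and $-\Delta_u(Q)$ have the same positive part. So each $t>0$ occurs in $\Delta_u(Q)$ as often as $-t$ does. ∎

In particular, forced $k$-local comparisons cannot identify the weight of a $k$-balanced priority over $[0,1)$.

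**Example 1 (Impartial priorities).** In a binary task, suppose $u$ is unchanged when every decision is reversed. Reversing the background rule then negates each 1-local gap, so $u$ is 1-balanced. This covers egalitarianism between two recipients who value the goods alike, and proportionality with equal targets, for every $n$ and $\mathcal D$. With three equally likely inputs, the latter already has zero gaps, so it is not perfectly inseparable.

### 3.2 How large can a query be before erasure stops mattering?

Let $H_q(t)=t\log_q(q-1)-t\log_qt-(1-t)\log_q(1-t)$, which increases from 0 to 1 on $[0,1-1/q]$. For $t$ in this interval, a $q$-ary Hamming ball of radius $tn$ has at most $q^{nH_q(t)}$ points [van Lint 1999]. Define
$$\delta_q(\rho)=H_q^{-1}\big(1-H_q(\rho)\big).$$
This is positive for $\rho<1-1/q$, and $\delta_q(0)=1-1/q$.

**Theorem 3.2 (The Erasure Threshold).** Consider uniform tasks with $q$ outputs per input.

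**(a)** Let $q$ be a prime power and let $k/n\to\rho<1-1/q$. There is a family of $k$-balanced priorities with stakes at most 1 whose single-priority models are exactly indistinguishable under every rule aggregator. Every learner has expected regret at least $\delta_q(\rho)-o(1)$ on one of them.

**(b)** Let $q\ge2$ be arbitrary, and suppose $t:=q(k+1)-(q-1)n-1\ge1$. Every $k$-balanced priority satisfies
$$\max u-\min u\le\Big\lceil\frac nt\Big\rceil\frac{L(u)}n.$$
In particular, its range is $O(L(u)/n)$ when $k/n\to\rho>1-1/q$.

*Proof of (a).* Identify $\mathcal F$ with $\mathbb F_q^n$, and let $r=\lfloor nH_q(k/n)\rfloor+1$. Choose the columns of an $r\times n$ matrix one at a time, each avoiding all linear combinations of at most $k-1$ earlier columns. This is possible because there are at most $q^{nH_q(k/n)}<q^r$ such combinations.

Any $k$ columns are then independent. So the row space $\Gamma$ has at most $q^r$ elements and realizes every assignment on every set of at most $k$ inputs. For $z\in\mathcal F$, define
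$$u_z(F)=-\operatorname{dist}(F,z+\Gamma).$$
Clearly $L(u_z)\le1$. Fix a query $Q=(\mathbf y,\mathbf y';S)$.

*Indistinguishability.* Choose $z'\in z+\Gamma$ that vanishes on $S$. Then $u_z(F_{S\to\mathbf y})=u_0((F-z')_{S\to\mathbf y})$, and likewise for $\mathbf y'$. Hence $\Delta_{u_z}(Q)=\Delta_{u_0}(Q)$.

*Balance.* Choose $\gamma\in\Gamma$ with $\gamma_S=\mathbf y+\mathbf y'$. The bijection $F\mapsto\gamma-F$ preserves $u_0$. Also $(\gamma-F)_{S\to\mathbf y}=\gamma-F_{S\to\mathbf y'}$, and likewise with $\mathbf y,\mathbf y'$ exchanged. So this bijection negates the gaps.

*Regret.* The learner's output distribution does not depend on $z$. For fixed $F$ and uniform $z$, the regret $\operatorname{dist}(F-z,\Gamma)$ is at most $\delta$ with probability at most $q^{r+nH_q(\delta)-n}$. This tends to 0 for every $0\le\delta<\delta_q(\rho)$. Averaging over the learner's output gives the claim for some $z$. ∎

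*Proof of (b).* If $k=n$, the queries with $S=\mathcal X$ show that $u$ is constant. So assume $k<n$, which gives $t\le k$. Put $\iota=L(u)/n$. We show that changing up to $t$ decisions changes $u$ by at most $\iota$. The bound follows, since any two rules are joined by at most $\lceil n/t\rceil$ such steps.

Fix a set $W$ of $s$ inputs, with $1\le s\le t$, and assignments $\mathbf y,\mathbf y'$ on $W$. For an assignment $G$ on the other $n-s$ inputs, let
$$g(G)=u(\mathbf y,G)-u(\mathbf y',G),\qquad f(G)=\mathbf 1\{g(G)>\iota\}-\mathbf 1\{g(G)<-\iota\}.$$
Let $A$ be the adjacency operator of the Hamming graph on these assignments. Adjacent assignments have values of $g$ within $2\iota$ of each other, so $f$ never has opposite signs on them. Therefore
$$\langle f,Af\rangle\ge0.$$

Now fix $G$ on any set of at most $k-s$ inputs, and append those outputs to both $\mathbf y$ and $\mathbf y'$. This gives a $k$-local query. By balance, the conditional distribution of $g$ is symmetric, so the conditional mean of $f$ is zero. By Lemma 2.1, $f$ is a combination of contrasts of order at least $k-s+1$.

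A contrast of order $\ell$ is an eigenvector of $A$. Each of its $\ell$ inputs contributes $-1$ to the eigenvalue, and each other input contributes $q-1$. For $\ell\ge k-s+1$, the eigenvalue is
$$(q-1)(n-s)-q\ell\le s-t-1<0.$$
Since $A$ is symmetric, $\langle f,Af\rangle<0$ unless $f=0$. Hence $f=0$, which says that $|g|\le\iota$. ∎

A uniformly random rule always has expected regret at most $(1-1/q)L(U_M)$. So for $k=o(n)$ the constant in (a) is optimal, and the responses are asymptotically worthless in the worst case.

## 4 Generalization #2: Arbitrary Priority Models

Theorem 3.2 concerns one priority that is erased under all aggregators at once. More can be lost under a particular aggregator, or when several priorities interact. We now determine how much.

For $q\ge2$ and $\rho\in[0,1]$, define
$$R_q(\rho)=\begin{cases}\Big(\sqrt{(1-\frac1q)(1-\frac\rho2)}-\sqrt{\frac{\rho}{2q}}\Big)^2&\text{if }\rho\le 2/q,\\[6pt](1-\frac2q)(1-\rho)&\text{if }\rho\ge2/q.\end{cases}$$
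This function decreases strictly from $1-1/q$ to 0. It is convex, because the first branch is convex and the second is its tangent at $2/q$. For a general task, let
$$\Psi(k)=\min\Big\{\sum_x\mathcal D(x)R_{q_x}(\rho_x):\ \rho_x\in[0,1],\ \sum_x\rho_x\le k\Big\}.$$
In a uniform task, convexity gives $\Psi(k)=R_q(k/n)$. In particular, $R_2(\rho)=\frac12\big(1-\sqrt{\rho(2-\rho)}\big)$.

Throughout this section, fix $C\ge2$ and $\varepsilon>0$. We consider tasks with $q_x\le C$ and $\mathcal D(x)\le C/n$ for all $x$, where $n$ is sufficiently large in terms of $C$ and $\varepsilon$. The query size $k\in\{1,\dots,n\}$ is arbitrary.

**Theorem 4.1 (Optimal Regret).**

**(a)** Suppose $\Psi(k)>\varepsilon$. There is a family of models with nonconstant aggregate utilities, differing only in their weights, that are exactly indistinguishable under every rule aggregator. Every learner has expected regret at least $(\Psi(k)-\varepsilon)L(U_M)$ on some member $M$.

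**(b)** Under averaging, every learner has expected regret at least $\Psi(k)-\varepsilon$ on some single-priority model with stakes at most 1, even with indecision reports.

**(c)** Under averaging, there is a learner that uses only forced comparisons, knows neither the priorities nor $\beta$, and has expected regret at most $(\Psi(k)+\varepsilon)L(U_M)$ on every model $M$.

The proof uses three lemmas. The first shows that whatever averaging misses, a pluralistic model can hide from every aggregator.

**Lemma 4.2 (Transfer to All Aggregators).** Let $k<n$. There is a fixed list of $k$-balanced priorities with the following property. Each nonzero $U\in V_k^\perp$ can be assigned weights on this list so that the aggregate utility is a positive multiple of $U$. All the resulting models are exactly indistinguishable under every rule aggregator.

*Proof.* Let $\zeta_1,\dots,\zeta_N$ be the contrasts of order greater than $k$, each divided by 2 so that it has range 1. Given a $k$-local query on $S$, each $\zeta_i$ has a factor at some $x\notin S$. Exchanging the two outputs that appear in this factor permutes the background rules and negates the gaps. Hence $\zeta_i$ is $k$-balanced, and $\Delta_{-\zeta_i}(Q)=\Delta_{\zeta_i}(Q)$.

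By Lemma 2.1, a positive multiple of $U$ equals $\sum_ic_i\zeta_i$ with all $|c_i|\le1$. Give the priority $\pm\zeta_i$ weight $(1\pm c_i)/(2N)$. The aggregate utility is $\frac1N\sum_ic_i\zeta_i$, while
$$s^+(Q)=s^-(Q)=\frac1N\sum_i\big[\phi(\Delta_{\zeta_i}(Q))\big]_+.$$
These scores do not depend on $U$. ∎

The other two lemmas approach $\Psi(k)$ from opposite sides. Their full proofs are in Appendix A.

**Lemma 4.3 (Hidden Peaks).** If $\Psi(k)>\varepsilon$, there are priorities $u_z\in V_k^\perp$, indexed by $z\in\mathcal F$, such that
$$L(u_z)\le1,\qquad u_z(z)\ge\Psi(k)-\varepsilon,\qquad u_z(F)=u_F(z).$$

*Proof sketch.* Start with a cone centered at $z$, of radius slightly less than $\Psi(k)$. A weighted polynomial inequality shows that an exponentially small correction moves it into $V_k^\perp$.

**Lemma 4.4 (Observable Neighborhoods).** For every $z\in\mathcal F$, there is a nonnegative $K_z\in V_k$ with $\mathbb EK_z=1$ and $\mathbb E[K_z(F)\operatorname{dist}(F,z)]\le\Psi(k)+\varepsilon$.

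*Proof sketch.* Fix some decisions to agree with $z$, and bias the others toward $z$ independently. Truncate the square root of this product density to low order, and square it again.

*Proof of Theorem 4.1.* Part (b) is trivial if $\Psi(k)\le\varepsilon$. Otherwise, take the priorities of Lemma 4.3. For fixed $F$ and uniform $z$, we have $\mathbb E_zu_z(F)=\mathbb E_zu_F(z)=0$. So any fixed distribution over rules has expected regret at least $\Psi(k)-\varepsilon$ for some $u_z$.

Under averaging, all these single-priority models have $s^\pm=0$, so the learner's output does not depend on $z$. This proves (b). Replacing each $u_z$ by its model from Lemma 4.2 proves (a), since regret and stakes scale by the same factor.

For (c), the learner inverts $h$ to obtain $\beta\kappa_M$. By Lemma 2.1, averaging over $\mathbf y'$ gives $\beta(\mathbb E[U_M\mid F_S=\mathbf y]-\mathbb EU_M)$ for all $|S|\le k$. These values determine $\beta(\langle U_M,K_z\rangle-\mathbb EU_M)$ for every $z$.

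The learner picks a maximizer $\hat z$ and draws a rule with density $K_{\hat z}$. If $F^*$ is optimal, the expected utility is
$$\langle U_M,K_{\hat z}\rangle\ge\langle U_M,K_{F^*}\rangle\ge U_M(F^*)-(\Psi(k)+\varepsilon)L(U_M).\qquad∎$$

## 5 Discussion

Flanigan and Si suggest that richer queries are needed to recover inseparable priorities. Our results show that showing more cases per query is an expensive way to do this. Any fixed improvement over a random rule, in the worst case, requires a constant fraction of all inputs to appear in a single query. This supports asking about whole rules directly, for instance through the shares they give to different groups.

The results have three limitations. First, the learner in Theorem 4.1(c) uses exact response probabilities, and we make no claim about its efficiency. Second, the priorities in Theorem 4.1(a) nearly cancel, so that bound concerns normalized regret. Theorems 3.2(a) and 4.1(b) give constant absolute regret. Third, Theorem 3.2 locates the threshold only for prime powers $q$, and we do not know whether $\delta_q(\rho)$ is the best constant when $\rho>0$.

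## A Supplemental Materials from Section 4

### A.1 A Weighted Polynomial Inequality

Fix $q\ge2$, and put $p=1-1/q$ and $c=1-2/q$. Let $w(j)=\binom Njp^j(1-p)^{N-j}$. In this subsection, $x$ and $y$ denote numbers.

**Lemma A.1.** For every $\eta>0$ there is $\gamma>0$ such that the following holds for all large $N$. If $P$ is a real polynomial of degree at most $\ell\le N$, and $j$ is an integer with $0\le j\le(R_q(\ell/N)-\eta)N$, then
$$w(j)|P(j)|\le e^{-\gamma N}\max_{i\in\{0,\dots,N\}}w(i)|P(i)|.$$

*Proof.* We interpolate $P$ at integer nodes that follow an explicit density.

**Step 1: A family of intervals.** For $r\in[0,1]$, let $I_r=[a(r),b(r)]$, where $a(r)=R_q(r)$ and
$$b(r)=\begin{cases}\big(\sqrt{p(1-r/2)}+\sqrt{(1-p)r/2}\big)^2&\text{if }r\le2/q,\\ (1-r)/c&\text{if }r>2/q.\end{cases}$$
The second case does not occur when $q=2$. Both endpoints are continuous, $I_0=\{p\}$, and $I_r$ is a nondegenerate subinterval of $[0,1]$ for $0<r<1$. The function $a$ decreases strictly from $p$ to 0, and $b$ increases strictly from $p$ to 1 on $[0,2/q]$. For $x\in[0,1]$, let $r(x)=\min\{r:x\in I_r\}$.

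Fix $x\in(0,1)$. Put $A=x(1-p)+p(1-x)$ and $B=2\sqrt{p(1-p)x(1-x)}$, and define
$$Z(r)=\begin{cases}(A-r/2)^2/B^2&\text{if }r\le2/q,\\ (1-r-cx)/(x/c-cx)&\text{if }r>2/q.\end{cases}$$
We have $A-1/q=c(1-x)$ and $B^2=(1-c^2)x(1-x)$. It follows that $Z$ is continuous and strictly decreasing, with $Z(0)=A^2/B^2\ge1$ and $Z(1)\le0$. Moreover,
$$(x-a(r))(x-b(r))=\frac{Z(r)(Z(r)-1)}{Z'(r)^2}\qquad(r\ne2/q).$$
Indeed, both sides equal $(A-r/2)^2-B^2$ on the first branch and $(1-r-cx)(1-r-x/c)$ on the second. Hence $x$ is interior to $I_r$ exactly when $0<Z(r)<1$, and $Z(r(x))=1$.

Let $\mu_r$ be the arcsine probability density, equal to $1/\big(\pi\sqrt{(x-a(r))(b(r)-x)}\big)$ inside $I_r$ and zero elsewhere. Substituting $Z$ for $r$ gives
$$\int_0^1\mu_r(x)\,dr=\int_0^1\frac{dZ}{\pi\sqrt{Z(1-Z)}}=1\tag{1}$$
and
$$\int_0^{r(x)}\frac{dr}{\sqrt{(x-a(r))(x-b(r))}}=\int_1^{A^2/B^2}\frac{dZ}{\sqrt{Z(Z-1)}}=2\operatorname{arccosh}\frac AB=\Big|\log\frac{x(1-p)}{p(1-x)}\Big|.\tag{2}$$

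**Step 2: The potential.** The classical formula for the potential of the arcsine law [Saff and Totik 1997] is
$$\int\log|x-y|\,\mu_r(y)\,dy=\log(|I_r|/4)+g_r(x).$$
Here $g_r=0$ on $I_r$. Outside $I_r$, the value $g_r(x)>0$ is the integral of $\big((y-a(r))(y-b(r))\big)^{-1/2}$ over the segment between $x$ and $I_r$.

Consider the pairs $(r,y)$ with $r<r(x)$ and $y$ strictly between $x$ and $I_r$. By monotonicity of the endpoints, these are exactly the pairs with $y$ strictly between $x$ and $p$ and $r<r(y)$. So Tonelli's theorem and (2) give, for all $x\in[0,1]$,
$$\int_0^{r(x)}g_r(x)\,dr=\mathrm{KL}(x):=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}.\tag{3}$$

Fix $\rho\in(0,1)$, and let $\sigma$ be the measure with density $\int_0^\rho\mu_r\,dr$. It has mass $\rho$, and its density is at most 1 by (1). It is supported in the closed interval $J=\{x:r(x)\le\rho\}$. Define
$$\Phi(x)=\int\log|x-y|\,d\sigma(y)-\mathrm{KL}(x)-\int_0^\rho\log(|I_r|/4)\,dr.$$
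The last integral is finite, since $|I_r|$ is of order $\sqrt r$ near 0. The function $\Phi$ is continuous on $[0,1]$, since $\sigma$ has bounded density. By (3), $\Phi(x)=\int_0^\rho g_r(x)\,dr-\int_0^{r(x)}g_r(x)\,dr$. Therefore
$$\Phi\ge0\ \text{ on }J,\qquad\Phi<0\ \text{ on }[0,R_q(\rho)).\tag{4}$$

**Step 3: Integer nodes.** Let $Y$ be the set of $i\in\{1,\dots,N\}$ with
$$\lfloor N\sigma([0,i/N])\rfloor>\lfloor N\sigma([0,(i-1)/N])\rfloor.$$
Each increase is exactly 1, because the density is at most 1. Hence $|Y|=\lfloor\rho N\rfloor$, and $\frac1N\sum_{y\in Y}\delta_{y/N}$ converges weakly to $\sigma$. Every $y/N$ lies within $1/N$ of $J$.

We claim that, uniformly over $i\in\{0,\dots,N\}$,
$$\frac1N\sum_{y\in Y\setminus\{i\}}\log\frac{|i-y|}N=\int\log\Big|\frac iN-t\Big|\,d\sigma(t)+o(1).$$
Replace $\log|\cdot|$ by $\log\max(|\cdot|,\xi)$ for a fixed $\xi>0$. The claim then follows from weak convergence and equicontinuity, and the omitted term $y=i$ costs $o(1)$. The replacement changes the integral by at most $2\xi$. Because the nodes are distinct integers, it changes the sum by at most $\frac2N\sum_{1\le m\le\xi N}\log(\xi N/m)\le2\xi$. Letting $\xi\to0$ proves the claim.

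Stirling's formula gives $\log w(i)=-N\,\mathrm{KL}(i/N)+o(N)$ uniformly in $i$. So, for some $c_N$ independent of $i$,
$$\Omega(i):=w(i)\prod_{y\in Y\setminus\{i\}}|i-y|=\exp\big(c_N+N\Phi(i/N)+o(N)\big).$$

**Step 4: Interpolation.** Suppose $\deg P<\lfloor\rho N\rfloor$ and $j\le(R_q(\rho)-\eta/2)N$. Then $j\notin Y$, and Lagrange's formula gives
$$w(j)|P(j)|\le\sum_{y\in Y}\frac{\Omega(j)}{|j-y|\,\Omega(y)}\,w(y)|P(y)|.$$
By (4) and continuity, $\Phi(y/N)\ge-o(1)$ for all $y\in Y$, while $\Phi(j/N)\le-2\gamma$ for some $\gamma=\gamma(\rho,\eta)>0$. This gives the desired inequality for large $N$.

It remains to make $\gamma$ independent of $\ell$. Choose an integer $G$ such that $R_q$ varies by less than $\eta/2$ on intervals of length $3/G$. The lemma is vacuous unless $R_q(\ell/N)\ge\eta$, which forces $\ell/N<1-3/G$. Pick a multiple $\rho$ of $1/G$ in $[\ell/N+1/G,\ \ell/N+2/G]$. For $N\ge G$, both hypotheses of this step hold. Only finitely many $\rho$ occur, so we take the smallest $\gamma$. ∎

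### A.2 Proof of Lemma 4.3

**Grouping the inputs.** Let $\eta=\varepsilon/4$. Round each $\mathcal D(x)$ down to a multiple of $\eta/n$, and group the inputs by rounded weight and number of outputs. There are at most $T=C(C/\eta+1)$ classes. Discard the classes of rounded weight zero and those with fewer than $\eta n/(CT)$ inputs. Rounding and discarding together remove weight at most $2\eta$.

Each remaining class $i$ has $n_i$ inputs, each with $q_i$ outputs and rounded weight $d_i\ge\eta/n$. Let $\mathcal B=\prod_i\{0,\dots,n_i\}$, and call $\boldsymbol\ell\in\mathcal B$ *admissible* if $\sum_i\ell_i\le k$. For admissible $\boldsymbol\ell$, set $\rho_x=\ell_i/n_i$ on class $i$ and $\rho_x=0$ on discarded inputs. The definition of $\Psi$ gives
$$\Psi(k)\le\sum_id_in_iR_{q_i}(\ell_i/n_i)+2\eta.$$
Define the cone
$$f(\mathbf j)=\Big[\Psi(k)-3\eta-\sum_id_ij_i\Big]_+,\qquad\mathbf j\in\mathcal B.$$
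Suppose $f(\mathbf j)>0$ and $\boldsymbol\ell$ is admissible. Since $\sum_id_in_i\le1$, we get $\sum_id_ij_i<\sum_id_in_i(R_{q_i}(\ell_i/n_i)-\eta)$. Thus
$$j_i<\big(R_{q_i}(\ell_i/n_i)-\eta\big)n_i\quad\text{for some }i.\tag{5}$$

**Correcting the cone.** Let $w_i$ be the binomial weight with parameters $n_i$ and $1-1/q_i$. Apply Gram–Schmidt to $w_i(j),\,jw_i(j),\dots,j^{n_i}w_i(j)$, using counting measure on $\{0,\dots,n_i\}$. This gives orthonormal functions $e_{i,\ell}=w_iP_{i,\ell}$ with $\deg P_{i,\ell}=\ell$. In particular, $|e_{i,\ell}|\le1$.

The products $e_{\boldsymbol\ell}(\mathbf j)=\prod_ie_{i,\ell_i}(j_i)$ are orthonormal for counting measure on $\mathcal B$. Set
$$\tilde f=f-\sum_{\boldsymbol\ell\text{ admissible}}\Big(\sum_{\mathbf j\in\mathcal B}f(\mathbf j)e_{\boldsymbol\ell}(\mathbf j)\Big)e_{\boldsymbol\ell}.$$
By (5), Lemma A.1 and $n_i\ge\eta n/(CT)$, every admissible $e_{\boldsymbol\ell}$ satisfies $|e_{\boldsymbol\ell}|\le e^{-\gamma' n}$ on the support of $f$. Here $\gamma'>0$ depends only on $C$ and $\varepsilon$. Hence
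$$\theta:=\|\tilde f-f\|_\infty\le(n+1)^{2T}e^{-\gamma' n}.$$

**The priorities.** Let $j_i(F,z)$ count the inputs of class $i$ on which $F$ and $z$ differ, and define
$$u_z(F)=\frac{\tilde f(\mathbf j(F,z))}{1+2\theta n/\eta}.$$
This is symmetric in $F$ and $z$. For large $n$, we have $u_z(z)=\Psi(k)-3\eta-o(1)\ge\Psi(k)-\varepsilon$.

Changing the decision at an input $x$ of class $i$ changes the numerator by at most $d_i+2\theta\le\mathcal D(x)(1+2\theta n/\eta)$. Discarded inputs have no effect. So $L(u_z)\le1$, and in particular $u_z$ has range at most 1.

Finally, fix an assignment $\mathbf y$ on a set $S$ with $|S|\le k$. Suppose $S$ contains $m_i$ inputs of class $i$, and $\mathbf y$ differs from $z$ on $t_i$ of them. Write $(a)_t$ for the falling factorial. Up to a constant factor from the discarded inputs,
$$\Pr[F_S=\mathbf y\mid\mathbf j(F,z)=\mathbf j]=\prod_i\frac{(j_i)_{t_i}\,(n_i-j_i)_{m_i-t_i}}{(n_i)_{m_i}\,(q_i-1)^{t_i}}.$$
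The $i$th factor is a polynomial of degree $m_i$ in $j_i$, and $\sum_im_i\le k$. Multiplying by $\Pr[\mathbf j(F,z)=\mathbf j]=\prod_iw_i(j_i)$ therefore gives a combination of admissible $e_{\boldsymbol\ell}$. These are orthogonal to $\tilde f$, so $\mathbb E[u_z\mathbf 1\{F_S=\mathbf y\}]=0$. Thus $u_z\in V_k^\perp$. ∎

### A.3 Proof of Lemma 4.4

All $o(1)$ terms below are uniform over $k$, $z$ and the tasks under consideration.

**Simplifying the minimizer.** Take a minimizer $(\rho_x)$ in the definition of $\Psi(k)$. Lower its entries by at most $n^{2/3}$ in total, so that $\sum_x\rho_x\le[k-n^{2/3}]_+$. By uniform continuity, for each $\xi>0$ there is $A_\xi$ with $|R_q(r)-R_q(r')|\le\xi+A_\xi|r-r'|$ for all $q\le C$. So the objective increases by at most $\xi+A_\xi Cn^{-1/3}$. Since $\xi$ is arbitrary, the increase is $o(1)$.

Suppose two entries lie in their open linear ranges $(2/q_x,1)$. Transfer mass between them, in a direction that does not increase the objective, until one reaches an endpoint. Repeat until at most one such entry remains. Lower that entry to $2/q_x$, at cost at most $C/n$.

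Now let $P=\{x:\rho_x=1\}$. Every $x\notin P$ has $\tau_x:=\rho_x/2\le1/q_x$, and
$$\sum_{x\notin P}\mathcal D(x)R_{q_x}(\rho_x)\le\Psi(k)+o(1).\tag{6}$$

**The density.** Let $\chi_x(F)$ equal $\sqrt{q_x-1}$ if $F(x)=z(x)$, and $-1/\sqrt{q_x-1}$ otherwise. These functions are independent, with mean 0 and variance 1. Put
$$\psi=\prod_{x\notin P}\big(\sqrt{1-\tau_x}+\sqrt{\tau_x}\,\chi_x\big).$$
Then $\psi^2$ is a product probability density. Under it, for $x\notin P$,
$$\Pr[F(x)\ne z(x)]=\Big(1-\frac1{q_x}\Big)\Big(\sqrt{1-\tau_x}-\sqrt{\frac{\tau_x}{q_x-1}}\Big)^2=R_{q_x}(\rho_x).\tag{7}$$

Expand $\psi$, and let $\tilde\psi$ keep the terms with at most $(k-|P|)/2$ factors $\chi_x$. By orthonormality, $\|\psi-\tilde\psi\|_2^2$ is the probability that a sum of independent Bernoulli$(\tau_x)$ variables exceeds $(k-|P|)/2$.

If $k\le n^{2/3}$, every $\rho_x$ is zero and this probability is 0. Otherwise, the mean lies at least $n^{2/3}/2$ below the cutoff and the variance is at most $n/4$. Chebyshev's inequality then bounds the probability by $n^{-1/3}$. In both cases,
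$$\|\psi^2-\tilde\psi^2\|_1\le2\|\psi-\tilde\psi\|_2=o(1).$$

Let $K_z$ be $\mathbf 1\{F_P=z_P\}\,\tilde\psi^2$, normalized to have mean 1. It is nonnegative, and each term in its expansion depends on at most $k$ inputs, so $K_z\in V_k$. A rule drawn from $K_z$ agrees with $z$ on $P$. Outside $P$, its law is within $o(1)$ in total variation of the law with density $\psi^2$. By (6) and (7), its expected distance from $z$ is at most $\Psi(k)+o(1)$. ∎
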